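\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{How far can the initial rise of population information be extrapolated? A double-logarithmic law for predominantly weakly tuned neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mutual information $I(N)$ between a stimulus and $N$ neurons is often known only along its initial rise, and is then continued with an expansion or a fitted formula. We determine, up to constant factors, how far it can be continued without a parametric model. The neurons are independent given the stimulus and are weakly tuned on a scale $n$: each conveys on average at most $1/n$ nats, and all but a fraction $1/n$ have log-likelihood ratios of order $n^{-1/2}$. The finite stimulus set, the tuning curves and the noise are otherwise arbitrary. Suppose that $I(1),\dots,I(n)$ are known within $\epsilon\ge0$, and that $L=\min\{n,\ln(1/\epsilon)\}$ is large. We give one explicit linear formula that recovers $I(N)$, with vanishing error, for every such population up to $N$ of order $n\ln L$. No procedure based on these data goes further: there are two populations with the same initial rise, within $\epsilon$, of which one saturates at $O(\ln L)$ nats while the other grows linearly over any prescribed range. Exact data therefore reach $n\ln n$ neurons, and data of accuracy $\epsilon\ge e^{-n}$ reach $n\ln\ln(1/\epsilon)$. For the full information the two populations contain a few strongly tuned cells. For the information about one stimulus dimension given the other, weakly tuned cells with gaussian vector responses suffice.
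\end{abstract}

\section*{Introduction}

Much of what is said about population codes rests on the curve that gives the mutual information as a function of the number of neurons. Gawne and Richmond \cite{GR} continued this curve from pairs of cells to large populations by assuming a fixed redundancy. Rolls, Treves and Tovee \cite{RTT} fitted an exponential approach to the stimulus entropy, and read the nearly linear initial rise as the sign of a distributed code of very large capacity. The far end of the curve is well understood for a fixed stimulus set \cite{KS,DP}, and exponential saturation has been found in models fitted to large recordings \cite{Li}.

The initial rise was evaluated by Samengo and Treves \cite{ST} for discrete stimuli, and by Del Prete and Treves \cite{DT} for movements with a continuous direction and a discrete type. Del Prete and Treves obtained the linear and quadratic terms at large noise, and found that a firing threshold only renormalizes the expansion parameter in these terms. The quadratic approximation did not fit their data from motor cortex, and they suggested that higher orders might do better.

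Yet this leaves a more basic matter unsettled. Does the initial rise determine the rest of the curve at all? Is there a way of continuing it that works for any number of types, any resolution in direction and any form of the noise? How many more neurons does a given accuracy allow one to predict?

The closest rigorous results concern the dependence on the signal-to-noise ratio for one scalar input in gaussian noise. There the curve is real analytic at positive values under suitable conditions \cite{GWSV}. Its expansion at zero diverges for every non-gaussian input with sub-gaussian tails \cite{Zhang}, but for compactly supported inputs it still determines the curve \cite[Theorem 1.4]{LB}. These statements are qualitative, and a population poses further problems. Only finitely many values of $N$ are available, the noise need not be gaussian, and the dimension of the code grows with the stimulus set. The usual analytic continuation loses a factor exponential in that dimension, and in infinite dimension the heat semigroup is not analytic \cite{MRS}.

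Here we answer the three questions for a class of populations that contains the large noise regime of \cite{DT}. We first prove an analyticity bound for the gaussian limit that does not depend on the dimension. We then carry it over to finitely many neurons with general noise, and obtain an extrapolation formula. Finally we show that the range of this formula is optimal in the class, by using a discrete stimulus dimension to erase the initial difference between a code that saturates and one that does not.

Some of the ideas have precedents. The exponential loss of digits in continuing an analytic function along a strip is discussed by Trefethen \cite{Tref}. The work here is to show that information curves are no worse than such functions, and also no better. Lara Benitez \cite{LB} cancels a difference between two scalar curves by adding positive masses to both inputs, using a Fourier inversion and groups of atoms built on $\{-1,0,1\}$. His purpose is to make the entire curves coincide, whereas ours must coincide and then separate. An $n\ln n$ range also occurs in predicting unseen species \cite{OSW}, but there it comes from sampling fluctuations, while here it holds for exact data.

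\section*{The model and the results}

A stimulus $x=(\vartheta,s)$ is drawn from an arbitrary distribution on a finite set. As in \cite{DT} we call $s$ the type; $\vartheta$ may be a direction sampled at any resolution, or any other variable. Each neuron has quenched parameters $\omega_i$, drawn independently from a common distribution and independently of $x$. Given the stimulus and the parameters, the responses $\eta_i$ are independent, and the law of $\eta_i$ is determined by $x$ and $\omega_i$. With $r_i=(\omega_i,\eta_i)$, the quenched average of the information, in nats, is
\begin{equation}
I(N)=I(x;r_1,\dots,r_N).
\end{equation}
Besides this {\it full} information we consider the {\it specific} information $I(\vartheta;r_1,\dots,r_N\,|\,s)$ and the {\it averaged} information $I(\vartheta;r_1,\dots,r_N)$.

We say that the population has {\it scale} $n$, a positive integer, if the values of $\omega$ can be divided into ordinary and exceptional ones so that the following hold.
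\begin{itemize}
\item The laws $Q_x$ of $r$ for an ordinary cell are mutually absolutely continuous, and
\begin{equation}
\int \exp\left(\sqrt n\,\left|\ln\frac{dQ_{x'}}{dQ_x}\right|\right)dQ_x\le2\qquad\mbox{for all }x,x'.
\label{weak}
\end{equation}
\item A cell is exceptional with probability $\lambda\le1/n$.
\item The full information satisfies $I(1)\le1/n$.
\end{itemize}
The first $n$ cells then convey at most one nat, and we call $I(1),\dots,I(n)$ the initial rise. If $\lambda=0$, the third condition follows from the first; see eq.~(\ref{moments}).

For gaussian noise of width $\sigma$, eq.~(\ref{weak}) holds if the mean responses of a cell to any two stimuli are at distance at most $\sigma/(2\sqrt n)$. Indeed the integral is then at most $\E e^{|g|/2+1/8}<2$, with $g$ standard normal. Since $v\mapsto\max(v^{\sqrt n},v^{-\sqrt n})$ is convex, Jensen's inequality shows that eq.~(\ref{weak}) survives any processing of the response. Thus at large noise both the gaussian and the thresholded model of \cite{DT} have a scale proportional to $\sigma^2$, whatever the number of types, the resolution and the tuning width.

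Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. For an accuracy $0\le\epsilon<1$ we put
\begin{equation}
L=\min\{n,\ln(1/\epsilon)\},
\end{equation}
so that $L=n$ for exact data. We always assume that $L$ exceeds a sufficiently large absolute constant.

\begin{theorem}
There are explicit coefficients $a_{N,j}$, which apart from their indices depend only on $n$ and $\epsilon$, with the following property. For every population of scale $n$, and any numbers $\hat I(j)$ with $|\hat I(j)-I(j)|\le\epsilon$ for $j\le n$,
\begin{equation}
\Big|I(N)-\sum_{j\le n}a_{N,j}\hat I(j)\Big|\le\exp(-L^{c})\qquad\mbox{for }n<N\le c\,n\ln L .
\end{equation}
The same coefficients work for the specific and for the averaged information.
\end{theorem}

\begin{theorem}
For every $N_*\ge n$ there are two populations of scale $n$ whose information curves $I$ and $I'$ satisfy
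\begin{align*}
|I(N)-I'(N)|&\le\epsilon &&\mbox{for }N\le n,\\
I(N)&\le C\ln L &&\mbox{for all }N,\\
I'(N)&\ge cN/n &&\mbox{for }N\le N_* .
\end{align*}
This holds (a) for the full information, and (b) for the specific information, with populations that have no exceptional cells and whose responses are gaussian vectors.
\end{theorem}

In Theorem 2 the same data are compatible with both populations, and the two curves differ by more than $2\ln L$ once $N$ is a large enough multiple of $n\ln L$. Any procedure then errs by at least $\ln L$ on one of them. The range of extrapolation is therefore of order
\[
n\,\min\{\ln n,\ \ln\ln(1/\epsilon)\}.
\]

We use three classical facts.
\begin{itemize}
\item {\it Gaussian isoperimetry} \cite{LT}. If a closed set $K\subset\R^d$ has standard gaussian measure at least $1/2$, the points at distance more than $r$ from $K$ have measure at most $e^{-r^2/2}$.
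\item {\it The two-constants theorem} \cite{Rans}. Let $f$ be holomorphic with $|f|\le M_1$ in a disc of radius $r$ about a real point $t_0$, and let $|f|\le M_0\le M_1$ on the real diameter. Then $|f(t_0+iv)|\le M_0^{0.9}M_1^{0.1}$ for $|v|\le cr$.
\item {\it Carath\'eodory's theorem}. A probability measure on a compact set can be replaced by one with at most $k+1$ atoms without changing the integrals of $k$ given continuous functions.
\end{itemize}

\section*{The gaussian limit}

For a vector $y$ indexed by a finite set, let $\psi(y)=\ln\sum_xe^{y_x}$. Take vectors $u_x\in\R^d$ and real numbers $b_x$ with $|u_x|\le1$ and $|b_x|\le1$. With $g$ standard gaussian in $\R^d$, define
\begin{equation}
\Gamma_t(x)=tb_x+\sqrt t\,u_x\cdot g,\qquad F_y(t)=\E\,\psi(y+\Gamma_t)-\psi(y).
\end{equation}
Here $\Gamma_t$ stands for the log-likelihoods accumulated from $nt$ cells, in the limit of large noise.

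\begin{lemma}
There is an absolute constant $w_0>0$ such that $F_y$ extends holomorphically to the half-strip $\re t>1/8$, $|\im t|<w_0$, where it satisfies $|F_y(t)|\le C(1+|t|)$.
\end{lemma}

The rest of this section is the proof. We may assume $\psi(y)=0$. Then
\begin{equation}
F_y(t)=\frac{1}{(2\pi t)^{d/2}}\int_{\R^d}f_t(z)\,e^{-z\cdot z/2t}\,dz,\qquad
f_t(z)=\ln\sum_xe^{y_x+tb_x+u_x\cdot z}.
\label{heat}
\end{equation}
For real $z$ and $|\im t|<1$, every term of the sum has argument less than $1$ in modulus. With the principal logarithm, eq.~(\ref{heat}) therefore gives a holomorphic extension to $\re t>0$, $|\im t|<1$.

The difficulty is the bound. Taking absolute values in eq.~(\ref{heat}) costs a factor $(|t|/\re t)^{d/2}$. Rotating the contour to $z=\sqrt t\,g$ would remove this factor, but may meet zeros of the sum. We shall rotate only a part of $g$, chosen to be small on the stimuli that dominate the sum.

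\subsection*{A decomposition of the noise}

Fix $t$ with $1/8<\re t<1/2$ and $|\im t|<w_0$, and write $\sqrt t=\beta_1+i\beta_2$. For small $w_0$ we have $1/3<\beta_1<1$ and $|\beta_2|\le2w_0$. Let $\langle\cdot\rangle_g$ be the average over $x$ with the normalized weights
\[
p_x(g)=\frac{1}{Z(g)}\exp\big(y_x+b_x\re t+\beta_1u_x\cdot g\big).
\]
The matrix $\Sigma=\langle uu^T\rangle_g$ has trace at most $1$. For $\alpha>0$ put
\begin{equation}
\mathcal E(\alpha,g)=\min_h\left\{|g-h|^2+\alpha\langle(u\cdot h)^2\rangle_g\right\}
=\alpha\,g^T\Sigma(1+\alpha\Sigma)^{-1}g .
\end{equation}
We claim that
\begin{equation}
\Pr\{\mathcal E(\alpha,g)>66\alpha\}\le2e^{-\alpha/2}.
\label{tail}
\end{equation}

Since $\Sigma$ depends on $g$, we first decouple the two. Let $g'$ be an independent copy of $g$. The vector $g_-=(g-g')/\sqrt2$ is standard gaussian and independent of $g+g'$. By Markov's inequality the set
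\[
K=\{k:\langle(u\cdot k)^4\rangle_{g+g'}\le6\}
\]
has gaussian measure at least $1/2$. Let $k$ be its point nearest to $g_-$. Isoperimetry, applied conditionally on $g+g'$, gives $\Pr\{|g_--k|^2>\alpha\}\le e^{-\alpha/2}$.

To compare the two sets of weights, let
\[
W=\sum_x\frac{p_x(g)^2}{p_x(g+g')}=\langle e^{\beta_1u\cdot g'}\rangle_g\,\langle e^{-\beta_1u\cdot g'}\rangle_g .
\]
Given $g$, the mean of $W$ is at most $e^2<8$ and that of $\langle(u\cdot g')^2\rangle_g$ is at most $1$. Hence, for every $g$, the event
\[
\mathcal G=\{W\le32,\ \langle(u\cdot g')^2\rangle_g\le4\}
\]
has conditional probability at least $1/2$. On $\mathcal G$ the Cauchy--Schwarz inequality gives $\langle(u\cdot k)^2\rangle_g\le\sqrt{6W}<14$. The trial vector $h=g'+\sqrt2\,k$ then satisfies
\[
\langle(u\cdot h)^2\rangle_g\le64,\qquad|g-h|^2=2|g_--k|^2 .
\]
Thus $\mathcal G$ and $\mathcal E>66\alpha$ together imply $|g_--k|^2>\alpha$, which proves eq.~(\ref{tail}).

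Set $M=67$ and define $A=A(g)>0$ by
\begin{equation}
\frac{\mathcal E(A,g)+1}{A}=g^T\Sigma(1+A\Sigma)^{-1}g+\frac1A=M .
\label{defA}
\end{equation}
The left side decreases from $\infty$ to $0$, with negative derivative in $A$. So $A(g)$ is unique and smooth, and $A\le1+|g|^2$. By eq.~(\ref{tail}), $\Pr\{A>\alpha\}\le2e^{-\alpha/2}$ for $\alpha\ge1$, whence
\begin{equation}
\E e^{A/4}\le C .
\label{expA}
\end{equation}
Our decomposition is $g=h+v$, with $h=Rg$ and $R=(1+A\Sigma)^{-1}$. Since
\[
g\cdot v=|v|^2+A\,h^T\Sigma h=\mathcal E(A,g)\le MA,
\]
we have
\begin{equation}
\langle(u\cdot h)^2\rangle_g\le M,\qquad|v|^2\le g\cdot v\le MA,\qquad|h|\le|g| .
\label{hv}
\end{equation}

We also need the trace norm $\|Dv\|_1$ of the Jacobian matrix of $v$. With $\bar u=\langle u\rangle_g$,
\[
dv=(1-R)\,dg+AR\,(d\Sigma)h+R\Sigma h\,dA,\qquad
(d\Sigma)h=\beta_1\langle(u\cdot h)\,u\,(u-\bar u)^T\rangle_g\,dg .
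\]
The first term of $dv$ has trace norm at most $A$. The second has trace norm at most $A\sqrt M$, by eq.~(\ref{hv}) and Cauchy--Schwarz. For the third, differentiating eq.~(\ref{defA}) gives
\[
\big(|\Sigma h|^2+A^{-2}\big)\nabla A=2\Sigma h+\beta_1\langle(u\cdot h)^2(u-\bar u)\rangle_g .
\]
The right side has length at most $2|\Sigma h|+2M$, so $|\Sigma h|\,|\nabla A|\le2+MA$. Altogether
\begin{equation}
\|Dv\|_1\le2+2MA .
\label{jac}
\end{equation}

\subsection*{Deformation of the contour}

In eq.~(\ref{heat}) we move the contour through the family
\[
z_\tau(g)=\beta_1g+i\tau\beta_2h(g),\qquad0\le\tau\le1 .
\]
On these contours the sum defining $f_t$ equals
\[
Z(g)\,\big\langle e^{i(b\im t+\tau\beta_2u\cdot h)}\big\rangle_g .
\]
By eq.~(\ref{hv}) the average is within $|\im t|+|\beta_2|\sqrt M\le1/2$ of $1$, if $w_0$ is small. So $f_t$ is holomorphic near all the contours, and $|f_t|\le1+|\ln Z(g)|$ on them. For small $w_0$ we also have $\re(z_\tau\cdot z_\tau/t)\ge|g|^2/2$, and $Dh$ grows at most polynomially by eq.~(\ref{jac}). Stokes' theorem therefore applies, with no contribution from infinity, and the integral does not depend on $\tau$.

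At $\tau=1$ we have $z_1=\sqrt t\,(g+\chi v)$, where $\chi=-i\beta_2/\sqrt t$. Hence
\begin{equation}
F_y(t)=\E\left[f_t(z_1)\det(1+\chi Dv)\,e^{-\chi g\cdot v-\chi^2|v|^2/2}\right].
\end{equation}
Take $w_0$ so small that $|\chi|\le1/(32M)$. From $|\det(1+X)|\le e^{\|X\|_1}$ and eqs.~(\ref{hv}) and (\ref{jac}),
\[
|F_y(t)|\le C\,\E\left[(1+|\ln Z|)\,e^{A/8}\right].
\]
Now $(\ln Z)^2\le Z+1/Z$, and both terms have bounded mean, the second by Jensen's inequality. Cauchy--Schwarz and eq.~(\ref{expA}) give $|F_y(t)|\le C$, uniformly in $y$.

For larger $\re t$, choose a real $t_0\ge0$ with $1/8<\re t-t_0<1/2$. The identity
\[
F_y(t)=F_y(t_0)+\E F_{y+\Gamma_{t_0}}(t-t_0)
\]
holds for real $t$, and so for complex $t$ by continuation. Jensen's inequality gives $|F_y(t_0)|\le2t_0$, and Lemma 1 follows.

\section*{Beyond the gaussian limit}

\subsection*{Finitely many ordinary cells}

Fix the true stimulus $x_0$ and let $\ell_x=\ln(dQ_x/dQ_{x_0})(r)$, with $r$ drawn from $Q_{x_0}$. Using $\E e^{\ell_x}=1$, eq.~(\ref{weak}), and $v^2\le e^v-1$ for $v\ge0$, we find
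\begin{equation}
0\le-\E\ell_x=\E(e^{\ell_x}-1-\ell_x)\le\frac1n,\qquad\E\ell_x^2\le\frac1n .
\label{moments}
\end{equation}
We can therefore choose $b_x$ and $u_x$, of length at most $1$, so that $\Gamma_{1/n}$ has the mean and covariance of $\ell$. Let $S_N$ be the sum of $N$ independent copies of $\ell$, and put
\[
G_y(N)=\E\,\psi(y+S_N)-\psi(y).
\]
Jensen's inequality gives $-N/n\le G_y(N)\le0$. If $y$ is the logarithm of the stimulus distribution, the information of $N$ ordinary cells is the average of $-G_y(N)$ over $x_0$. From now on $J=\lceil n^{1/50}\rceil$.

\begin{lemma}
There is an absolute constant $w_1\in(0,1)$ such that, for large $n$, there is a function $\tilde G_y$ holomorphic in $1/6<\re t<2\ln n$, $|\im t|<w_1$, with
\[
|\tilde G_y(t)|\le C(1+|t|),\qquad|G_y(N)-\tilde G_y(N/n)|\le e^{-J}
\]
for $t$ and $N/n$ in this domain.
\end{lemma}

To prove it we replace gaussian steps by actual cells one at a time, as in Lindeberg's method, and apply Newton's formula to the number of replacements. For $0\le i\le nt$ let
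\[
f_i(t)=\E\,\psi(y+S_i+\Gamma_{t-i/n})-\psi(y)=G_y(i)+\E F_{y+S_i}(t-i/n).
\]
Then $G_y(N)=f_N(N/n)$. Let $\Delta$ be the forward difference in $i$, and define the operator
\[
\mathcal Rf(y)=\E f(y+\ell)-\E f(y+\Gamma_{1/n}).
\]
For $j\ge1$ and real $t\ge(i+j)/n$, the difference $\Delta^jf_i(t)$ is an average of values of $\mathcal R^j\psi$. The appendix shows that, for large $n$,
\begin{equation}
\sup_y|\mathcal R^j\psi(y)|\le n^{-1.3j},\qquad1\le j\le J .
\label{lind}
\end{equation}

By Lemma 1, for $j\le J$ the function $\Delta^jf_0$ is holomorphic in $\re t>1/7$, $|\im t|<w_0$, and is bounded there by $C2^j(1+|t|)$. On the real axis it obeys eq.~(\ref{lind}). The two-constants theorem then gives an absolute $w_1$ for which
\[
|\Delta^jf_0(t)|\le C2^j(1+|t|)\,n^{-1.17j},\qquad\re t>1/6,\quad|\im t|<w_1 .
\]
We define
\[
\tilde G_y(t)=\sum_{j<J}\binom{nt}{j}\Delta^jf_0(t).
\]
Since $|\binom{nt}{j}|\le n^j(1+|t|)^j$, the $j$th term is at most $C2^{-j}(1+|t|)$ in the stated domain. At $t=N/n$, the remainder in Newton's formula is
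\[
f_N-\sum_{j<J}\binom Nj\Delta^jf_0=\sum_{i=0}^{N-J}\binom{N-1-i}{J-1}\Delta^Jf_i .
\]
Its modulus is at most $\binom NJn^{-1.3J}\le e^{-J}$. This proves Lemma 2.

\subsection*{Exceptional cells and averaged dimensions}

Let $U$ be any function of the stimulus, and for the moment write $I(N)=I(x;r_1,\dots,r_N|U)$. Conditioning on the number of exceptional cells and using the chain rule,
\begin{equation}
I(N)=\sum_k\binom Nk\lambda^k(1-\lambda)^{N-k}\,\big[E_k+V_k(N-k)\big].
\label{split}
\end{equation}
Here $E_k$ is the information of $k$ exceptional cells given $U$, and $V_k(N')$ is the further information of $N'$ ordinary cells. Conditional independence gives $E_k\le kE_1$. Also $\lambda E_1\le I(x;r_1|U)\le I(x;r_1)\le1/n$.

The quantity $V_k$ is an average of functions $-G_y$, where $y$ is the logarithm of a posterior distribution restricted to its support. It therefore satisfies $0\le V_k(N')\le N'/n$, and has an approximation $\tilde V_k$ as in Lemma 2.

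Define $\tilde I(t)$ by keeping the terms $k<J$ in eq.~(\ref{split}), writing $nt$ for $N$, and replacing $V_k(N-k)$ by $\tilde V_k(t-k/n)$. For $\re t>1/5$, the weight of the term $k=0$ has modulus at most $1$, and that of a term $k\ge1$ has modulus at most $n\lambda(1+|t|)^k/k!$. At $t=N/n<\ln n$ the omitted terms sum to at most
\[
\sum_{k\ge J}(k+t)\,t^k/k!\le e^{-J}.
\]
Thus $\tilde I$ is holomorphic in $1/5<\re t<\ln n$, $|\im t|<w_1$, and in this domain
\begin{equation}
|\tilde I(t)|\le Ce^{2|t|},\qquad|I(N)-\tilde I(N/n)|\le Ce^{-J}.
\label{approx}
\end{equation}

A constant $U$ gives the full information, and $U=s$ gives the specific one. The averaged information is the full information minus the one with $U=\vartheta$. So eq.~(\ref{approx}) holds for all three.

\subsection*{The extrapolation formula}

We can now prove Theorem 1. Put $w=w_1/2$, $\kappa=\pi/(2w)$ and $m=\lfloor L^{1/100}\rfloor$. We use the data at the $m$ population sizes
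\[
N_j=n-j\lfloor n/(2m)\rfloor,\qquad0\le j<m .
\]
The points $t_j=N_j/n$ lie in $[1/2,1]$ and are at least $1/(4m)$ apart. Let
\[
\zeta(t)=\sinh\big(\kappa(t-\tfrac14)\big),\qquad B(t)=\prod_{j<m}\frac{\zeta(t)-\zeta(t_j)}{\zeta(t)+\zeta(t_j)} .
\]
With $t=N/n$, the formula is
\begin{equation}
I(N)\approx\sum_{j<m}\frac{B(t)}{B'(t_j)\,(t-t_j)}\;\hat I(N_j).
\label{formula}
\end{equation}

To estimate its error, consider the rectangle $1/4\le\re z\le1+\ln(4m)$, $|\im z|\le w$. The function $\zeta$ maps it injectively into the closed right half-plane. On the left, top and bottom sides $\zeta$ is imaginary, so $|B|=1$. On the right side $|\zeta(z)|\ge4m\zeta(1)$, so $|B|\ge(1-1/(2m))^m\ge1/2$. For $1<t\le(\ln m)/(2\kappa)$, the residue theorem gives
\begin{equation}
\tilde I(t)-\sum_{j<m}\frac{B(t)\,\tilde I(t_j)}{B'(t_j)(t-t_j)}=\frac{B(t)}{2\pi i}\oint\frac{\tilde I(z)\,dz}{B(z)(z-t)} .
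\label{residue}
\end{equation}
In this range
\[
0<B(t)\le\exp\Big(-\sum_j\zeta(t_j)/\zeta(t)\Big)\le e^{-c\sqrt m}.
\]
By eq.~(\ref{approx}), the right side of eq.~(\ref{residue}) is at most $Cm^3e^{-c\sqrt m}$ in modulus.

It remains to bound the coefficients. The $j$th factor of $B(t)$ is at most $C(t-t_j)$ and the others are at most $1$. The spacing of the nodes gives
\[
|B'(t_j)|\ge c^m(4m)^{1-m}\,j!\,(m-1-j)!\ge C^{-m}.
\]
The moduli of the coefficients therefore sum to at most $C^m$, and the total error in eq.~(\ref{formula}) is at most
\[
Cm^3e^{-c\sqrt m}+C^m(\epsilon+e^{-J}).
\]
Since $\epsilon\le e^{-L}$ and $J\ge L^{1/50}$, this is less than $\exp(-L^{1/300})$ for large $L$. As $(\ln m)/(2\kappa)\ge c\ln L$, Theorem 1 is proved.

\section*{Different populations with the same initial rise}

It is easy to find two codes, one saturating at order $\ln L$ and one much later, whose initial rises differ by a negative power of $L$. Theorem 2 requires this difference to be reduced to $e^{-L}$, or to zero. We do so by appending to each code a small component that involves a discrete type.

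\subsection*{Curves produced by mixing types}

For a distribution $\mu$ on $\{-1,0,1\}$, let $I_\mu(t)=I(X;\sqrt t\,X+g)$, where $X$ has law $\mu$ and $g$ is standard normal. With $Z_x=e^{x\sqrt t\,g-x^2t/2}$,
\begin{equation}
I_\mu(t)=\frac t2\sum_x\mu_xx^2-\E\Big[\sum_x\mu_xZ_x\,\ln\sum_x\mu_xZ_x\Big].
\label{three}
\end{equation}
Although $Z_1$ and $Z_{-1}$ are random, their product $e^{-t}$ is not. This allows averages over $\mu$ to reproduce an arbitrary small analytic function of $t$.

\begin{lemma}
There is an absolute constant $C_1$ with the following property. Let $m\ge2$ and $T=C_1\ln m$, and let $t_1=0$ and $t_2,\dots,t_m\in[0,1]$, not necessarily distinct. Let $D$ be holomorphic near the rectangle $\Omega=\{|\re t|\le T,\ |\im t|\le10\}$ and real on the real axis, with $D(0)=0$ and $|D|\le e^{-C_1T}$ on $\Omega$. Then there are probability measures $\nu_+$ and $\nu_-$ on the set of distributions $\mu$ such that $\int\mu\,d\nu_+=\int\mu\,d\nu_-$ and
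\begin{equation}
\Big|D(t)-\int I_\mu(t)\,d(\nu_+-\nu_-)\Big|\le\prod_{j=1}^m|t-t_j|,\qquad0\le t\le1 .
\label{flex}
\end{equation}
\end{lemma}

In the proof, the constants $C$ do not depend on $C_1$, which is taken large.

{\it Interpolation on a whole strip.} Let now
\[
B(t)=\prod_j\tanh\frac{\pi(t-t_j)}{40},\qquad D_1(t)=D(t)\sqrt{1+t/(2T)} .
\]
We have $|B|\le1$ in the strip $|\im t|\le10$, with equality on its edges. On the vertical sides of $\Omega$ we have $|B|\ge1-2me^{-\pi(T-1)/20}\ge1/2$. Define
\[
h(t)=\frac1{2\pi i}\oint_{\partial\Omega}D_1(z)\,e^{-(z-t)^2}\,\frac{B(z)-B(t)}{B(z)(z-t)}\,dz .
\]
This function is holomorphic in the strip and real on the real axis. For $|\im t|\le8$ the difference quotient of $B$ is at most $2$ in modulus; when $|z-t|<1$ this follows from Cauchy's estimate for $B'$. Hence
\begin{equation}
|h(t)|\le e^{(C-C_1)T}e^{-5|\re t|},\qquad|\im t|\le8 .
\label{hbound}
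\end{equation}
For $0\le t\le1$, Cauchy's formula gives
\begin{equation}
|h(t)-D_1(t)|\le CTe^{-C_1T}|B(t)|\le\prod_j|t-t_j| .
\label{hint}
\end{equation}
In particular $h(0)=0$.

{\it A function of the two likelihoods.} Put
\[
\phi(z_1,z_2)=h(-z_1-z_2)\,e^{-(z_1-z_2)^2/(16T)} .
\]
A gaussian integral gives
\begin{equation}
\E\,\phi(\ln Z_1,\ln Z_{-1})=\frac{h(t)}{\sqrt{1+t/(2T)}} .
\label{clock}
\end{equation}
By eq.~(\ref{hbound}), for $|\im z_1|,|\im z_2|\le4$,
\[
|\phi(z)|\le\delta\,e^{-5(|\re z_1|+|\re z_2|)},\qquad\delta=e^{(C-C_1)T}.
\]
Shifting the contours by $\pm4i$ shows that the transform $\hat\phi(\alpha)=\int_{\R^2}\phi(z)e^{-\alpha\cdot z}dz$ satisfies
\begin{equation}
|\hat\phi(\alpha)|\le C\delta\,e^{-4(|\im\alpha_1|+|\im\alpha_2|)},\qquad|\re\alpha_1|,|\re\alpha_2|\le4 .
\label{phihat}
\end{equation}

{\it Decomposition into entropies.} For positive weights $p=(p_{-1},p_0,p_1)$ and nonempty $S\subseteq\{-1,0,1\}$, write $p_S=\sum_{x\in S}p_x$, and let
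\[
\Phi(p)=\sum_S(-1)^{|S|}p_S\ln p_S=\int_0^\infty\prod_x\big(1-e^{-vp_x}\big)\frac{dv}{v^2}.
\]
The equality follows on expanding the product and cutting off the integral at zero; the divergent terms cancel because $\sum_{S\ni x}(-1)^{|S|}=0$ for each $x$. The positive function $k(z)=\Phi(e^{z_2},1,e^{z_1})$ has the transform
\[
\hat k(\alpha)=-\Gamma(-\alpha_1)\,\Gamma(-\alpha_2)\,\Gamma(\alpha_1+\alpha_2-1)
\]
for $\re\alpha_1,\re\alpha_2>0$ and $\re(\alpha_1+\alpha_2)<1$. Here $\Gamma$ is Euler's function, and we have used three times the formula $\int_0^\infty(1-e^{-vp})p^{-\alpha-1}dp=-\Gamma(-\alpha)v^\alpha$.

The function $1/\hat k$ is entire. By Stirling's formula it is bounded by $Ce^{3.5(|\im\alpha_1|+|\im\alpha_2|)}$ in the region of eq.~(\ref{phihat}). The real function
\[
\rho(\xi)=\frac1{(2\pi)^2}\int_{\R^2}\frac{\hat\phi(\alpha)}{\hat k(\alpha)}\,e^{-\alpha\cdot\xi}\,d(\im\alpha)
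\]
therefore does not depend on the choice of $\re\alpha$ in that region. Choosing $\re\alpha_i=\pm4$ gives $|\rho(\xi)|\le C\delta e^{-4(|\xi_1|+|\xi_2|)}$. Choosing $\re\alpha_i=1/3$ and using Fourier inversion gives
\begin{equation}
\phi(z)=\int\rho(\xi)\,k(z+\xi)\,d\xi .
\label{conv}
\end{equation}

Now take $p=(e^{\xi_2},1,e^{\xi_1})$, and let $\mu^S$ be the restriction of $p$ to $S$, normalized. We apply eq.~(\ref{three}) to each $S$. The terms linear in $t$ cancel in the alternating sum, which leaves
\[
\E\,k(\ln Z_1+\xi_1,\ln Z_{-1}+\xi_2)=k(\xi)-\sum_S(-1)^{|S|}p_S\,I_{\mu^S}(t).
\]
We integrate against $\rho$. This is legitimate because $\Phi(p)\le C\sum_xp_x$, by homogeneity. By eq.~(\ref{conv}) the first term on the right contributes $\phi(0)=0$. Thus the expression in eq.~(\ref{clock}) equals $\int I_\mu(t)\,d\nu$, where $\nu$ is the signed measure that places the mass $-(-1)^{|S|}p_S\,\rho(\xi)\,d\xi$ at $\mu^S$.

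The total variation of $\nu$ is at most $C\delta\le1$. Moreover $\int\mu\,d\nu=0$, by the same cancellation as above, so the positive and negative parts of $\nu$ have equal masses and equal means. Adding a common point mass turns them into probability measures $\nu_\pm$. Eq.~(\ref{flex}) now follows from eq.~(\ref{hint}), and Lemma 3 is proved.

\subsection*{Reducing the number of types}

From here on $t=N/(32n)$ and $m=\lceil L\rceil+1$, so that $T\le C\ln L$. We show that, for any $D$ as in Lemma 3, there are $\nu_\pm$ with equal means and at most $CL^2$ atoms such that
\begin{equation}
\Big|D(t)-\int I_\mu(t)\,d(\nu_+-\nu_-)\Big|\le\epsilon\qquad\mbox{for }N=1,\dots,n .
\label{match}
\end{equation}

If $L=n$, we take as nodes the $n+1$ values of $t$ with $0\le N\le n$. The error in eq.~(\ref{flex}) vanishes at all of them. Carath\'eodory's theorem, applied to $\nu_+$ and to $\nu_-$, preserves these values and the mean with $n+3$ atoms.

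If $L<n$, then $\epsilon=e^{-L}$. We take all nodes at zero, which gives an error of at most $32^{-m}\le\epsilon/2$. Write the expectation in eq.~(\ref{three}) as an integral over $\sqrt t\,g$, as in eq.~(\ref{heat}). This shows that $I_\mu$ is holomorphic and bounded by $C$ in every disc $|t-\tau|\le\tau/2$ with $0<\tau\le1$. Cover $[\epsilon/4,1/32]$ with $CL$ intervals $|t-\tau|\le\tau/4$. On each of them, $I_\mu$ is within $\epsilon/8$ of its Taylor polynomial of degree $CL$ at $\tau$. For $t<\epsilon/4$ we have $0\le I_\mu(t)\le t/2\le\epsilon/8$. It thus suffices to preserve the mean and $CL^2$ Taylor coefficients, and Carath\'eodory's theorem applies again.

\subsection*{The full information}

We prove Theorem 2(a). The stimulus consists of a uniformly distributed word $a\in\{0,1\}^K$ and an independent pair $(s,X)$. Given the type $s$, the variable $X\in\{-1,0,1\}$ has a distribution $\mu_s$. Let $\nu$ be the law of $\mu_s$, and $\bar\mu$ its mean. Put $H=3\ln L$.

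Every cell emits $X/\sqrt{32n}$ plus standard gaussian noise. A cell is exceptional if it has either of two further, independent, quenched properties:
\begin{itemize}
\item with probability $\lambda_1=1/(4n)$, it also reports the parity of a quenched, uniformly random subset of the bits of $a$;
\item with probability $\lambda_2=1/(4nH)$, it also reports $s$.
\end{itemize}
The entropy $H(s)$ of the type will be at most $H+1$. Then $\lambda_1+\lambda_2\le1/n$ and
\[
I(1)\le\lambda_1\ln2+\lambda_2(H+1)+\frac1{64n}\le\frac1n ,
\]
so the population has scale $n$.

The information in $k$ parities is $(k-\gamma_k)\ln2$, where $\gamma_k$ is the mean rank deficiency of $k$ random binary vectors of length $K$. The $i$th vector lies in the span of the previous ones with probability at most $2^{i-1-K}$, so $0\le\gamma_k\le2^{k-K}$. With $q(N)=1-(1-\lambda_2)^N$, the probability that the type is reported, we have exactly
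\begin{equation}
I(N)=\big[\lambda_1N-d_K(N)\big]\ln2+(1-q)\,I_{\bar\mu}(t)+q\Big[H(s)+\int I_\mu(t)\,d\nu\Big],
\label{exact}
\end{equation}
where
\[
d_K(N)=(1-\lambda_1)^N\sum_{k\ge1}\binom Nk\Big(\frac{\lambda_1}{1-\lambda_1}\Big)^k\gamma_k .
\]
Since $|\binom Nk|\le\binom{|N|+k-1}{k}$, this series defines an entire function of $N$. It vanishes at zero and satisfies
\begin{equation}
|d_K(N)|\le2^{-K}(1-3\lambda_1)^{-|N|}\le2^{-K}e^{|N|/n}.
\label{dK}
\end{equation}

For $K'\ge K$ let
\[
D_0(t)=\frac{d_K(N)-d_{K'}(N)}{q(N)}\,\ln2,\qquad N=32nt .
\]
Here $q=1-e^{-\gamma t}$ with $8/H\le\gamma\le9/H$. For large $L$, the only zero of $q$ in $\Omega$ is the simple one at the origin, and $|q|\ge c/H$ on $\partial\Omega$. So $D_0$ is holomorphic near $\Omega$, and the maximum principle gives
\[
|D_0|\le CH\,2^{-K}e^{32T}\qquad\mbox{on }\Omega .
\]
We can choose $K\le C\ln L$, independently of $K'$, so that this is at most $e^{-C_1T}/2$. Then $D=D_0-D_0(0)$ satisfies the hypotheses of Lemma 3, and we obtain $\nu_\pm$ as in eq.~(\ref{match}).

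The first population has word length $K$, mixing law $\nu_+$ and $H(s)=H+D_0(0)$. The second has word length $K'$, mixing law $\nu_-$ and $H(s)=H$. These entropies can be attained: the atoms of $\nu_\pm$ have entropy at most $\ln(CL^2)\le H-1$, and we append to $s$ an independent label that carries the remainder. Since $\bar\mu$ is the same in both populations, eq.~(\ref{exact}) gives
\[
I(N)-I'(N)=q(N)\Big[\int I_\mu(t)\,d(\nu_+-\nu_-)-D(t)\Big],
\]
which is at most $\epsilon$ in modulus for $N\le n$.

The first curve never exceeds the entropy of its stimulus, which is at most $K\ln2+H+1+\ln3\le C\ln L$. By eqs.~(\ref{exact}) and (\ref{dK}), the second is at least $N/(6n)$ for $N\le N_*$ once $K'$ is large enough. This proves part (a).

\subsection*{The specific information}

When the type is given, no cell needs to report it, and the parities can be replaced by a gaussian code. Let $a$ be uniform on $\{1,\dots,p\}$, and let $e_a$ be the corresponding unit vector of $\R^p$. Then
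\[
I(a;\sqrt\tau\,e_a+g)=\frac\tau2-\delta_p(\tau),\qquad\delta_p(\tau)=\E[Z\ln Z],\qquad Z=\frac1p\sum_ae^{\sqrt\tau g_a-\tau/2},
\]
and
\begin{equation}
0\le\delta_p(\tau)\le\E Z^2-1\le e^\tau/p .
\label{simplex}
\end{equation}
This information equals $-F_0(2\tau)$, for $u_a=(e_a-e_1)/\sqrt2$ and $b_a=-|u_a|^2/2$. Lemma 1, eq.~(\ref{simplex}) and the two-constants theorem therefore give an absolute constant $\varrho\in(0,1)$ such that $\delta_p$ is holomorphic near the set $\re\tau\ge1$, $|\im\tau|\le10\varrho$, and satisfies there
\[
|\delta_p(\tau)|\le Ce^{|\tau|}p^{-1/2}.
\]
Put $\tau_0=1+\varrho T$. We can choose $p$, with $\ln p\le C\ln L$, so that for every $p'\ge p$ the function
\[
D(t)=(\delta_p-\delta_{p'})(\tau_0+\varrho t)-(\delta_p-\delta_{p'})(\tau_0)
\]
satisfies the hypotheses of Lemma 3. Let $\nu_\pm$ be as in eq.~(\ref{match}).

Take $\vartheta=(a,X)$, and let every cell emit the vector $(\sqrt\varrho\,e_a,X)/\sqrt{32n}$ plus standard gaussian noise. Any two mean responses are at distance at most $1/(2\sqrt n)$, so the population has scale $n$ with no exceptional cells.

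The type has two independent parts. The first is drawn from $\nu_+$ and gives the distribution of $X$. The second gives the distribution of $a$, and has the law of the posterior after an observation $\sqrt{\tau_0}\,e_a+g$. Given the type, $a$ and $X$ are independent. Signal-to-noise ratios add, so the specific information is
\[
\frac{\varrho t}2-\delta_p(\tau_0+\varrho t)+\delta_p(\tau_0)+\int I_\mu(t)\,d\nu_+ .
\]
By Carath\'eodory's theorem, the second part of the type can be restricted to finitely many values without changing this expression for $N\le N_*$.

The second population is built in the same way from $p'$ and $\nu_-$. By eq.~(\ref{match}) the two curves agree within $\epsilon$ for $N\le n$. The first never exceeds $\ln(3p)\le C\ln L$. For large $p'$, the second is at least $\varrho N/(128n)$ for $N\le N_*$. This completes the proof of Theorem 2.

\section*{Discussion}

For populations of scale $n$, the initial rise determines the information well beyond the range in which it is measured, and one linear formula continues it for all stimulus sets, tuning curves and noise models in the class. The formula also applies to the averaged information. It therefore covers noise correlations caused by a shared hidden state with finitely many values, provided the population has scale $n$ when that state is counted as part of the stimulus.

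The accuracy required is very high. In the worst case, predicting the first $k$ nats takes a number of digits that grows exponentially with $k$. Even exact values for all groups of up to $n$ cells cannot always tell a code limited to order $\ln n$ nats from one of arbitrarily large capacity. Conclusions about larger populations, such as those drawn from an exponential fit or a truncated expansion, must rest on assumptions beyond the ones made here.

The results have three limitations.
\begin{itemize}
\item They give orders of magnitude for large $L$. The constants have not been optimized, and we make no numerical claim about samples of a few cells.
\item Theorem 2 is a worst-case statement about procedures that see only the information curve. It does not restrict methods that use the recorded responses themselves, as in \cite{Li}, or a correct parametric model.
\item We have not determined the range for the full information when exceptional cells are excluded altogether. Theorem 1 shows that it is at least of order $n\ln L$. For $\epsilon>0$, comparing $p\simeq1/\epsilon$ with a much larger $p$ in eq.~(\ref{simplex}) shows that it is at most of order $n\ln(1/\epsilon)$.
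\end{itemize}

Closing this last gap is a natural next step. Another is to treat very short counting windows, in which every cell occasionally emits a highly informative spike and eq.~(\ref{weak}) fails on the scale of interest.

\appendix
\section{Detailed estimate of the replacement error}

We prove eq.~(\ref{lind}). Put $\delta=2/\sqrt n$. For $n\ge5$, both $w=\ell$ and $w=\Gamma_{1/n}$ satisfy $\E e^{|w_x|/\delta}\le2$ for every $x$. The two vectors have the same first and second moments, so Taylor's formula gives
\[
\mathcal Rf(y)=\sum_w\pm\,\E\int_0^1\frac{(1-\tau)^2}{2}\,D^3f(y+\tau w)[w,w,w]\,d\tau ,
\]
with the plus sign for $\ell$ and the minus sign for $\Gamma_{1/n}$. Iterating $j$ times, and writing $k=3j$,
\[
|\mathcal R^j\psi(y)|\le3^{-j}\sup\,\E\,\Big|D^k\psi\Big(y+\sum_i\tau_iw_i\Big)[w_1,w_1,w_1,\dots,w_j,w_j,w_j]\Big| .
\]
The supremum is over $\tau_i\in[0,1]$ and over independent vectors $w_i$ of either kind.

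Let $\langle\cdot\rangle_y$ denote the average with weights proportional to $e^{y_x}$, and put $W_x=\sum_i|w_{i,x}|$. The derivative above is a joint cumulant of order $k$ under $\langle\cdot\rangle_{y'}$, where $y'=y+\sum_i\tau_iw_i$. We expand it in moments, as a sum over the partitions $\mathcal P$ of $k$ objects. By H\"older's inequality each product of moments is at most $\langle W^k\rangle_{y'}$ in modulus. The moduli of the coefficients sum to $\sum_{\mathcal P}(|\mathcal P|-1)!\le k^k$. Since $|y'_x-y_x|\le W_x$,
\[
\langle W^k\rangle_{y'}\le\frac{\langle W^ke^W\rangle_y}{\langle e^{-W}\rangle_y}\le\langle W^ke^W\rangle_y\,\langle e^W\rangle_y .
\]

Convexity gives $\E e^{W_x/(j\delta)}\le2$. For $j\le J$ and large $n$ we have $4j\delta\le1$, and hence
\[
e^{2W}\le e^{W/(2j\delta)},\qquad W^{2k}\le(4jk\delta)^{2k}\,e^{W/(2j\delta)} .
\]
The Cauchy--Schwarz inequality then gives $\E\langle W^k\rangle_{y'}\le2(4jk\delta)^k$. Therefore
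\[
|\mathcal R^j\psi(y)|\le(4jk^2\delta)^k=\left(\frac{72j^3}{\sqrt n}\right)^{3j}.
\]
Since $j\le2n^{1/50}$, this is at most $(Cn^{-1.32})^j\le n^{-1.3j}$ for large $n$.

\end{document}
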